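# Subpolynomial decision diagrams for convexifying mixed-integer nonlinear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global solvers based on decision diagrams (DDs) replace each nonlinear constraint by the convex hull of the points encoded by a layered graph. We determine how large this graph must be to reach accuracy $\epsilon$. With one layer per variable, its size is at least a power of $1/\epsilon$ unless the convex hull of the constraint is a polytope. We show that this barrier disappears when a variable may be the sum of labels from several layers. The optimal width with $k$ layers is $\epsilon^{-\Theta(1/\log k)}$ for $k\le 2^{\sqrt{\log(1/\epsilon)}}$, and the optimal size is $2^{\Theta(\sqrt{\log(1/\epsilon)})}$. These bounds hold for every fixed analytic mixed-integer constraint that satisfies a constraint qualification and has a non-polyhedral hull. Neither convexity nor separability is required. The relaxation is valid everywhere, and it is $\epsilon$-accurate for all objective directions outside a set of arbitrarily small measure. Under a curvature condition at the extreme points, it is $\epsilon$-accurate in Hausdorff distance. An example shows that this condition cannot be dropped.

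## 1 Introduction

Global optimization of mixed-integer nonlinear programs (MINLPs) depends on convex relaxations that are both tight and small. When a constraint has no convenient algebraic structure, such relaxations are usually obtained by discretization. Discretization is very general, but its cost is a power of $1/\epsilon$, where $\epsilon$ is the required accuracy.

Davarnia, Kiaghadi and Qiu [11] organize the discretization of a general, non-separable constraint into a DD. They use the DD only through the convex hull of its solutions, from which they obtain cuts by computing longest paths. Their convergence proof relies on branching and already applies to DDs of unit width. It therefore leaves open how much accuracy a graph of a given size can deliver.

This paper answers that question. Our starting point is the arc reduction of [10, 11], which changes the solutions of a DD while preserving their convex hull. We use the same freedom in the opposite direction and admit a great many spurious paths. A path guesses each digit of a boundary point many times, and it encodes the average of its guesses. The graph has far too few nodes to check that the guesses agree. However, its labels can be chosen so that any disagreement moves the encoded point *into* the feasible region, where it does no harm.

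### 1.1 Related Work

We refer to [3] for DDs in discrete optimization. DD-based outer approximation was developed for separable integer constraints in [12], for continuous variables in [10], and for general bounded MINLPs in [11]. Qiu and Davarnia [17] derive intersection cuts from the same diagrams. Zhu, He and Tawarmalani [20] obtain convergent relaxations from axis-aligned regions. Choi et al. [8] bound the size of DDs for quadratic problems with indicator variables in terms of the dimension. For polynomial problems of bounded treewidth, Bienstock and Muñoz [4] give linear formulations of size polynomial in $1/\epsilon$.

Much smaller linear programs are known for special sets, such as the second-order cone [2] and the hull of the moment curve [5]. They use reflections and are not path formulations, so they do not support longest-path separation. Proposition 5.2 shows that the moment curve is in fact an obstruction for DDs. Expanding variables into digits is a classical device for DDs, but exact ordered diagrams for multiplication have size exponential in the number of digits [6].

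The closest techniques come from parametric shortest paths. Gusfield [14] proved that the optimal value in an $N$-node graph has $N^{O(\log N)}$ linear pieces. Carstensen [7] gave matching examples, which were refined by Mulmuley and Shah [16] and by Gajjar and Radhakrishnan [13]. Our main lower bound uses Gusfield's argument. Our construction takes from [7, 13, 16] the recursive pattern in which digits are added to a single register and later subtracted from it. A variance penalty appears in the planarization gadget of [13]. Those works design one function with many pieces. Here the function is prescribed and multivariate, and every path must lie on the correct side of it.

Evaluating polynomials in a register that already holds other data follows the spirit of [1, 9]. Using a dominant term to absorb a signed perturbation has a counterpart in monotone arithmetic complexity [15].

### 1.2 Contributions

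**Contributions to the MINLP literature.** We show that the convex hull of a general analytic constraint has network-flow relaxations of size $2^{O(\sqrt{\log(1/\epsilon)})}$. They require no branching, and linear optimization over them is a single longest-path computation. As a by-product, we obtain parametric shortest path instances with $N^{\Omega(\log N)}$ pieces whose coefficients have the optimal length of $O(\log^2N)$ bits. The instances in [13, 16] use $O(\log^3N)$ bits.

**Contributions to the DD literature.** We prove a tight trade-off between layers, width and accuracy. It shows that no partitioning or merging rule can give a DD of the usual form subpolynomial size, whereas additional layers can. We also show that degenerate curvature can force polynomial size for any number of layers.

All results concern a fixed constraint as $\epsilon\to0$. The constants depend on the constraint and on the number of its variables, and we make no claim about practical running times.

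Section 2 states the main theorem. Section 3 constructs DDs for a curved piece of the boundary, and Section 4 assembles them into an outer approximation. Section 5 proves the lower bounds, and Section 6 concludes.

**Notation.** We write $[k]=\{1,\dots,k\}$, and $\mathbf e_i$ is the $i$-th unit vector. Logarithms are in base 2, and $\|\cdot\|$ is the Euclidean norm. The sub-vector of $x$ indexed by $J$ is $x_J$. Implied constants never depend on $\epsilon$, on the number of layers, or on the parameter $m$ introduced below.

## 2 Problem Definition

Consider a nonempty constraint set
$$\mathcal G=\{x\in\mathcal D \mid g(x)\le b\},\qquad \mathcal D=\prod_{i=1}^n\mathcal D_i .$$
The domain $\mathcal D_i$ is a compact interval of positive length for $i\in C$, and a finite set of integers for $i\notin C$. Derivatives are taken in the continuous variables.

A *face* $F$ of $\mathcal D$ is obtained by fixing all integer variables and fixing some continuous variables at their bounds. We write $J(F)$ for the set of remaining variables. Each point of $\mathcal D$ lies in the relative interior of exactly one face.

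**Assumption 2.1.**

1. For each value of the integer variables, $g$ is real analytic on a neighborhood of $\prod_{i\in C}\mathcal D_i$.
2. At each $x\in\mathcal D$ with $g(x)=b$, there is an index $i\in C$, called a *pivot*, such that $x_i$ is strictly between its bounds and $\partial_i g(x)\ne0$.

The second condition is the linear independence constraint qualification. By Sard's theorem, applied on each face, it holds for almost every $b$. We impose Assumption 2.1 throughout.

**Definition 2.1.** A *split DD* $\mathtt D$ is a layered acyclic graph with a root, a terminal, $k$ arc layers, real arc labels $\mathtt l(\cdot)$, and a map $\pi:[k]\to[n]$. A root-terminal path $(\mathtt a_1,\dots,\mathtt a_k)$ encodes the point with coordinates
$$x_i=\sum_{t:\,\pi(t)=i}\mathtt l(\mathtt a_t).$$
The set of encoded points is $\mathrm{Sol}(\mathtt D)$. The *width* is the largest number of nodes in a layer, and the *size* is the number of arcs. Nodes that lie on no root-terminal path are discarded.

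The DDs of [11] are the case $k=n$ and $\pi(t)=t$. A split DD is an ordinary DD in auxiliary variables that are tied to $x$ by $n$ linear equations. The flow formulation and the separation methods of [11, Section 4] therefore apply to it.

Let $h_{\mathcal G}(c)$ and $h_{\mathtt D}(c)$ be the maxima of $c^\top x$ over $\mathcal G$ and over $\mathrm{Sol}(\mathtt D)$.

**Definition 2.2.** A split DD is an *$(\epsilon,\gamma)$-relaxation* of $\mathcal G$ if $\mathcal G\subseteq\operatorname{conv}(\mathrm{Sol}(\mathtt D))$ and the unit vectors $c$ with $h_{\mathtt D}(c)>h_{\mathcal G}(c)+\epsilon$ occupy at most a fraction $\gamma$ of the sphere. We denote by $\mathrm{size}_\gamma(\epsilon)$ the least size of such a relaxation, and by $\mathrm{width}_\gamma(k,\epsilon)$ the least width of one with at most $k$ layers.

For $\gamma=0$, the accuracy requirement says that the two convex hulls are within Hausdorff distance $\epsilon$. In this case we need a curvature condition.

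**Definition 2.3.** A point $x\in F$ with $g(x)=b$ is *curved in $F$* if $v^\top\nabla^2g(x)v>0$ for every nonzero $v$ that is supported on $J(F)$ and satisfies $\nabla g(x)^\top v=0$. The set $\mathcal G$ is *nondegenerate* if, for each face with $J(F)\neq\emptyset$, every point in the closure of $\operatorname{ext}(\operatorname{conv}\mathcal G)\cap\operatorname{relint}F$ is curved in $F$.

This holds, for instance, if $g$ has a positive definite Hessian in the continuous variables. It also allows nonconvex $g$, since it only concerns extreme points and their limits.

If $\operatorname{conv}\mathcal G$ is a polytope, then a single finite DD is exact. The main theorem treats the remaining case.

**Theorem 2.1.** *Suppose that $\operatorname{conv}\mathcal G$ is not a polytope. There is $\gamma_0>0$ such that the following holds for each fixed $\gamma\in(0,\gamma_0]$, and also for $\gamma=0$ if $\mathcal G$ is nondegenerate. As $\epsilon\to0$,*
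$$\log \mathrm{width}_\gamma(k,\epsilon)=\Theta\!\left(\frac{\log(1/\epsilon)}{\log k}\right)\quad\text{uniformly for } n\le k\le2^{\sqrt{\log(1/\epsilon)}},$$
*and*
$$\log \mathrm{size}_\gamma(\epsilon)=\Theta\!\left(\sqrt{\log(1/\epsilon)}\right).$$

The next three sections prove this theorem.

## 3 DD Construction

In this section we approximate the graph of a strongly convex analytic function of $d$ variables. Section 3.1 introduces vector labels. Section 3.2 defines the underlying graph. Sections 3.3 and 3.4 give labels for the quadratic and the higher-order Taylor terms, and Section 3.5 combines them.

### 3.1 DDs with Vector Labels

In a *vector DD*, the labels are vectors and a path encodes the sum of its labels. The *breadth* is the largest number of arcs in a layer. We use three operations.

- **Union.** Pad several DDs to the same length with zero labels, then identify their roots and their terminals. The solution sets are united, and the breadth is at most the sum of the breadths.
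- **Sum.** Append one layer of parallel arcs. This adds the set of their labels to the solution set, in the Minkowski sense.
- **Conversion.** Replace each arc with label $v\in\mathbb R^n$ by a path with labels $v_1,\dots,v_n$. The result is a split DD with the same solutions, the same breadth, and $n$ times as many layers. Its width is at most its breadth.

We call a function of a path *additive* if it is a sum of values assigned to the arcs of the path.

### 3.2 The Digit Graph

Fix integers $d,m,K\ge1$ and $R\ge4$, and a number $\delta\in(0,1]$. There are $m$ digit levels, of which level 1 is the coarsest. Set $P_0=1$, $u_0=\delta$, $S=m2^mR$, and for $j\in[m]$ set
$$P_j=\lfloor m/j\rfloor,\qquad R_j=2^{m-j}R,\qquad K_j=10KP_{j-1}^2,\qquad u_j=\frac{u_{j-1}}{K_jR_j}.$$
A digit of level $j$ is a vector in $\{0,\dots,R_j-1\}^d$, and its place value is $u_j$. Note that $\prod_jP_j\le m^m/m!\le e^m$.

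The order of the layers is given by a word $W_m$. Let $W_0$ be empty, and let
$$W_j=W_{j-1}\;s_1\;W_{j-1}\;s_2\;\cdots\;s_{4P_j}\;W_{j-1}.$$
Here $s_1,\dots,s_{4P_j}$ are *steps of level $j$*. The first $P_j$ of them have sign $+1$, the next $2P_j$ have sign $-1$, and the last $P_j$ have sign $+1$. Number the steps of $W_m$ by $t\in[T]$, with levels $\ell(t)$ and signs $\sigma_t$.

The copies of $W_j$ that arise in this recursion are the *$j$-blocks*, and $\mathcal B_j$ is the set of them. Consecutive $j$-blocks are separated by a single step of level greater than $j$. Within a block, the signs of each level sum to zero. The first step of level $j$ in a $j$-block is its *opening step*.

There are $T_j=4P_j\prod_{l>j}(4P_l+1)$ steps of level $j$, and
$$T+1=\prod_{j=1}^m(4P_j+1)\le(5e)^m<14^m. \tag{3.1}$$
Put $a_j=u_j/T_j$ and $a_{m+1}=0$. Since $T_j\le5P_jT_{j+1}$ and $K_{j+1}R_{j+1}=5KP_j^2R_j$ for $j<m$, we have
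$$P_jR_j\,a_{j+1}\le a_j/K\qquad(j\in[m]). \tag{3.2}$$

**Definition 3.1.** The *digit graph* has one arc layer for each step. The nodes in each node layer are the *states* $\rho\in\mathbb Z^d$ with $\|\rho\|_\infty\le S$, subject to two restrictions:

1. The first and last node layers contain only $\rho=0$.
2. The node layer just before the opening step of a $j$-block contains only states with $\|\rho\|_\infty\le P_jR_j$.

At step $t$, each digit $r$ of level $\ell(t)$ gives an arc from $\rho$ to $\rho+\sigma_tr$, provided that both nodes exist.

A path is thus a sequence of digits $r_1,\dots,r_T$. A level is *consistent* on a path if all digits of that level are equal. The path is consistent if all levels are.

Every choice of one digit per level gives a consistent path. Indeed, the running sum of the signs of level $l$ always lies in $[-P_l,P_l]$, so the state is bounded by $\sum_lP_lR_l\le S$. Just before the opening step of a $j$-block, these sums vanish for $l\le j$. The state there is bounded by $\sum_{l>j}P_lR_l\le P_jR_j$.

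For an arbitrary path, define
$$\bar r_j=\frac1{T_j}\sum_{\ell(t)=j}r_t,\qquad e_t=r_t-\bar r_{\ell(t)},\qquad V_j=\frac1{T_j}\sum_{\ell(t)=j}\|e_t\|^2,$$
$$\xi_j=\sum_{l>j}u_l\bar r_l,\qquad \xi=\xi_0,\qquad \Phi=\sum_{j=1}^mu_j^2V_j .$$
The point $\xi=\sum_ta_{\ell(t)}r_t$ is additive, and $\Phi$ measures the inconsistency of the path. The definition of $u_j$ gives $\|\xi_j\|_\infty\le u_j$ and $\Phi\le d\delta^2$.

We also have
$$\frac1{T_j}\sum_{\ell(t)=j}\|e_t\|\le2V_j,\qquad\text{and}\qquad V_j\ge\frac1{2T}\ \text{ if level $j$ is inconsistent}. \tag{3.3}$$
To see this, note that $2V_j$ is the average of $\|r_t-r_{t'}\|^2$ over all ordered pairs of steps of level $j$. The first inequality follows from the triangle inequality and the bound $\|v\|\le\|v\|^2$ for integer vectors. The second holds because, at an inconsistent level, every digit differs from at least one other.

The state mixes the digits of all levels, so no individual digit can be read from it. The next result shows that the finer part $\xi_j$ can nevertheless be recovered as a fixed linear combination of states.

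For $\beta\in\mathcal B_j$, let $r_\beta$ be the digit at its opening step, and let $\rho_\beta$ be the state just before that step. Put $\psi_t=\sigma_ta_{\ell(t)}$ and
$$w_\beta=\psi_{t^-}-\psi_{t^+},$$
where $t^-$ and $t^+$ are the steps immediately before and after $\beta$. A missing step contributes zero. The weights do not depend on the path, and they satisfy
$$|w_\beta|\le2a_{j+1},\qquad \sum_{\beta\in\mathcal B_j}|w_\beta|\le2\sum_{l>j}u_l\le u_j. \tag{3.4}$$

**Proposition 3.1.** *For every path and every $j\in[m]$,*
$$\Big\|\sum_{\beta\in\mathcal B_j}w_\beta\rho_\beta-\xi_j\Big\|\le a_{j+1}\sum_{\ell(t)\le j}\|e_t\| .$$
*In particular, the left side is zero if levels $1,\dots,j$ are consistent.*

*Proof.* Let $\beta_1,\dots,\beta_N$ be the $j$-blocks in order, and let $t_i$ be the step between $\beta_i$ and $\beta_{i+1}$. Summation by parts gives
$$\sum_{i=1}^Nw_{\beta_i}\rho_{\beta_i}=\sum_{i=1}^{N-1}\psi_{t_i}(\rho_{\beta_{i+1}}-\rho_{\beta_i}).$$
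Let $E_i$ consist of the steps of level at most $j$ from the opening step of $\beta_i$ up to, but excluding, the opening step of $\beta_{i+1}$. Thus $E_i$ is $\beta_i$ with its initial copy of $W_{j-1}$ replaced by that of $\beta_{i+1}$. The signs of each level sum to zero on $E_i$, so
$$\rho_{\beta_{i+1}}-\rho_{\beta_i}=\sigma_{t_i}r_{t_i}+\sum_{t\in E_i}\sigma_te_t .$$
The steps $t_i$ are exactly the steps of level greater than $j$. Hence $\sum_i\psi_{t_i}\sigma_{t_i}r_{t_i}=\xi_j$. The result follows because the sets $E_i$ are disjoint and $|\psi_{t_i}|\le a_{j+1}$. ∎

**Example 3.1.** For $m=2$, there are four steps of level 2, with signs $+,-,-,+$. Call their digits $r^1,\dots,r^4$. If level 1 is consistent, the five 1-blocks open at the states
$$0,\quad r^1,\quad r^1-r^2,\quad r^1-r^2-r^3,\quad r^1-r^2-r^3+r^4 .$$
Their weights are $a_2(-1,2,0,-2,1)$. The weighted sum is $a_2(r^1+r^2+r^3+r^4)=u_2\bar r_2$, whether or not the four digits agree. ∎

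### 3.3 Labels for Quadratic Terms

Let $H$ be a symmetric $d\times d$ matrix with eigenvalues in $[\mu,\Lambda]$, where $\mu>0$. Define
$$Q_2=\frac12\sum_{t=1}^Tu_{\ell(t)}a_{\ell(t)}\,r_t^\top Hr_t+\sum_{j=1}^mu_j\sum_{\beta\in\mathcal B_j}w_\beta\,r_\beta^\top H\rho_\beta .$$
Each summand is determined by a single arc, so $Q_2$ is additive.

**Proposition 3.2.** *If $K\ge48\sqrt d\,\Lambda/\mu$, then every path satisfies*
$$\frac\mu4\,\Phi\le Q_2-\frac12\xi^\top H\xi\le\Lambda\Phi .$$

*Proof.* We have
$$\tfrac12\xi^\top H\xi=\sum_j\Big(\tfrac12u_j^2\,\bar r_j^\top H\bar r_j+u_j\,\bar r_j^\top H\xi_j\Big).$$
Therefore
$$Q_2-\tfrac12\xi^\top H\xi=\frac12\sum_tu_{\ell(t)}a_{\ell(t)}\,e_t^\top He_t+\sum_ju_j\Delta_j, \tag{3.5}$$
where
$$\Delta_j=\sum_{\beta\in\mathcal B_j}w_\beta(r_\beta-\bar r_j)^\top H\rho_\beta+\bar r_j^\top H\Big(\sum_{\beta\in\mathcal B_j}w_\beta\rho_\beta-\xi_j\Big).$$
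The first term on the right of (3.5) lies between $\mu\Phi/2$ and $\Lambda\Phi/2$.

Definition 3.1 gives $\|\rho_\beta\|\le\sqrt d\,P_jR_j$ and $\|\bar r_j\|\le\sqrt d\,R_j$. By (3.4), Proposition 3.1 and (3.2),
$$|\Delta_j|\le3\sqrt d\,\Lambda P_jR_j\,a_{j+1}\sum_{\ell(t)\le j}\|e_t\|\le\frac{3\sqrt d\,\Lambda}{K}\,a_j\sum_{\ell(t)\le j}\|e_t\| .$$
Since $\sum_{j\ge l}u_ja_j\le2u_la_l$, inequality (3.3) yields
$$\sum_ju_j|\Delta_j|\le\frac{6\sqrt d\,\Lambda}{K}\sum_l\frac{u_l^2}{T_l}\sum_{\ell(t)=l}\|e_t\|\le\frac{12\sqrt d\,\Lambda}{K}\,\Phi\le\frac\mu4\,\Phi .$$
Substituting into (3.5) proves both bounds. ∎

The quadratic case already gives the by-product announced in Section 1.2.

**Corollary 3.1.** *There are $N$-node acyclic graphs, with arc weights affine in a parameter and integer coefficients of $O(\log^2N)$ bits, whose shortest path value has $N^{\Omega(\log N)}$ linear pieces. This order of bit length is optimal.*

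*Proof.* Take $d=1$, $H=1$, $K=48$, $\delta=1$ and $R=2^m$ with $m\ge2$. The digit graph has $2^{O(m)}$ nodes. Give each path the weight $Q_2-\lambda\xi$.

By Proposition 3.2, all points $(\xi,Q_2)$ lie on or above the parabola $Q_2=\xi^2/2$. The consistent paths give at least $2^{m^2}$ distinct points on it. Each of these is the unique optimal point for $\lambda=\xi$, so it contributes a piece. Multiplying all weights by $2u_m^{-2}\prod_jT_j=2^{O(m^2)}$ turns the coefficients into integers of $O(m^2)$ bits.

Conversely, integer coefficients of $B$ bits allow only $O(N2^B)$ different slopes. ∎

### 3.4 Labels for Higher-Order Terms

For $q\ge3$, let $A_q$ be a symmetric $q$-linear form on $\mathbb R^d$. Assume that, for some $M\ge1$,
$$|A_q[v_1,\dots,v_q]|\le M^q\prod_{i=1}^q\|v_i\|_\infty. \tag{3.6}$$
We abbreviate $A_q[v,\dots,v]$ to $A_q(v)$.

**Proposition 3.3.** *If $MS\delta\le1$, there is an additive function $Q_3$ such that every path satisfies*
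$$\Big|Q_3-\sum_{q\ge3}A_q(\xi)\Big|\le2^{m+3}T(MS)^3\delta\,\Phi+(2/R)^m .$$

*Proof.* For a tuple $\mathbf j=(j_1,\dots,j_p)\in[m]^p$, write $|\mathbf j|=\sum_ij_i$, $u_{\mathbf j}=\prod_iu_{j_i}$ and $j=\max_ij_i$. Substitute $\xi=\sum_lu_l\bar r_l$ into each $A_q(\xi)$, and separate the terms according to whether the largest level occurs more than once. This expresses $\sum_{q\geq3}A_q(\xi)$ as the sum of all terms of two types:
$$\begin{aligned}
&\text{(I)} && u_{\mathbf j}\,A_q[\bar r_{j_1},\dots,\bar r_{j_p}], && q=p\ge3,\ \text{with $j$ occurring at least twice in }\mathbf j;\\
&\text{(II)} && q\,u_{\mathbf j}\,A_q[\bar r_{j_1},\dots,\bar r_{j_p},\xi_j], && q=p+1\ge3 .
\end{aligned}$$

We first discard the terms with $|\mathbf j|>m$. Since $S\ge2R$, we have $\delta\le1/(2MR)$. It follows that
$$\|u_l\bar r_l\|_\infty\le u_{l-1}\le R^{-l}/(2M),\qquad \|\xi_j\|_\infty\le1/(2M).$$
So each term has absolute value at most $R^{-|\mathbf j|}$. At most $2^{s-1}$ tuples have $|\mathbf j|=s$. The discarded terms therefore total at most $\sum_{s>m}(2/R)^s\le(2/R)^m$ in absolute value, and fewer than $2^{m+1}$ terms remain.

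Next we give an additive estimate of each remaining term. For every $\nu\in\mathbb Z^j$ with $|\nu_l|\le P_l$ for all $l$, some prefix of $W_j$ has sign sum $\nu_l$ at each level $l$. This follows by induction, upon entering a copy of $W_{j-1}$ at which the sign sum of level $j$ equals $\nu_j$. Fix one such prefix for each $\nu$. For $\beta\in\mathcal B_j$, let $\rho(\beta,\nu)$ be the state after that prefix of $\beta$.

For $s\in\{\pm1\}^p$, put $\nu(s)=\sum_is_i\mathbf e_{j_i}$. Because $|\mathbf j|\le m$, level $l$ occurs at most $P_l$ times in $\mathbf j$. We may therefore define
$$\Pi_\beta=\frac1{2^p\,q!}\sum_{s\in\{\pm1\}^p}s_1\cdots s_p\;A_q\big(\rho(\beta,\nu(s))\big).$$
Each summand depends on a single node and can be charged to the arcs leaving that node. The terminal has state zero and needs no charge. Thus $\Pi_\beta$ is additive.

We estimate a term of type (I) by $u_{\mathbf j}\Pi_\beta$, where $\beta$ is the first $j$-block. We estimate a term of type (II) by $q\,u_{\mathbf j}\sum_{\beta\in\mathcal B_j}w_\beta\Pi_\beta$. Let $Q_3$ be the sum of all these estimates.

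Suppose that levels $1,\dots,j$ are consistent. Then $\rho(\beta,\nu(s))=\rho_\beta+\sum_is_i\bar r_{j_i}$. When we expand $\Pi_\beta$ multilinearly, only the terms that contain each of the $p$ summands $s_i\bar r_{j_i}$ an odd number of times survive. Hence
$$\Pi_\beta=\begin{cases}A_q[\bar r_{j_1},\dots,\bar r_{j_p}] & \text{if } q=p,\\ A_q[\bar r_{j_1},\dots,\bar r_{j_p},\rho_\beta] & \text{if } q=p+1.\end{cases}$$
By Proposition 3.1, the estimate is then exact for both types.

On an arbitrary path, $|\Pi_\beta|\le(MS)^q/q!$ and $\|\bar r_l\|_\infty\le S/2$. Each term and each estimate contains two factors $u_j$. For type (II), the second factor comes from $\|\xi_j\|_\infty\le u_j$ or from (3.4). The other $q-2$ place values are at most $\delta$. So both the term and its estimate have absolute value at most
$$u_j^2\,\delta^{q-2}(MS)^q\le u_j^2(MS)^3\delta .$$

If the path is consistent, all estimates are exact. Otherwise, let $l$ be its smallest inconsistent level. Only terms with $j\ge l$ can be in error, so the total error of the estimates is at most $2^{m+2}u_l^2(MS)^3\delta$. By (3.3), $u_l^2\le2T\Phi$, which completes the proof. ∎

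### 3.5 DDs for Strongly Convex Functions

For small $\delta$, the surplus in Proposition 3.2 dominates the error in Proposition 3.3. The digits fill only a fraction $1/K_j$ of their range at level $j$, so we also take a union of translates.

**Theorem 3.1.** *Let $f$ be real analytic near a compact box $Y\subset\mathbb R^d$, with positive definite Hessian on $Y$, and let $\eta>0$. For every $m\ge1$ and $\epsilon\in(0,1]$, there is a vector DD with fewer than $14^m$ layers and breadth at most $2^{O(m)}\epsilon^{-5d/m}$ such that:*

1. *every solution $(y,z)$ satisfies $y\in Y$ and $f(y)\le z\le f(y)+\eta$;*
2. *every point $(y,f(y))$ with $y\in Y$ is within $\ell_\infty$-distance $\epsilon$ of a solution.*

*Proof.* If $Y$ is a point, one arc suffices. Otherwise, we may drop fixed coordinates and rescale so that $Y=[0,1]^d$. Dividing $\epsilon$ by a constant does not affect the form of the bound. We may therefore assume $\epsilon\le\eta/4$ and prove the second property with distance $O(\epsilon)$.

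By compactness and the Cauchy estimates, there are constants $\mu,\Lambda,M$ with the following property. For each $y^0\in Y$, and each $\xi$ with $\|\xi\|_\infty\le1/(2M)$ and $y^0+\xi\in Y$,
$$f(y^0+\xi)=f(y^0)+\nabla f(y^0)^\top\xi+\tfrac12\xi^\top H\xi+\sum_{q\ge3}A_q(\xi),$$
where $H$ has eigenvalues in $[\mu,\Lambda]$ and the forms $A_q$ satisfy (3.6).

Set $K=\lceil48\sqrt d\,\Lambda/\mu\rceil$ and $R=\lceil4\epsilon^{-1/m}\rceil$. Let $1/\delta$ be the least positive integer for which
$$2^{m+3}T(MS)^3\delta\le\min\{1,\mu/4\}\qquad\text{and}\qquad4\Lambda d\,\delta^2\le\eta .$$
Then $MS\delta\le1$ and $1/\delta\le2^{O(m)}R^3$.

Consider the base points
$$y^0=\delta o_0+\sum_{j=1}^mu_jR_jo_j,\qquad o_0\in\{0,\dots,1/\delta-1\}^d,\quad o_j\in\{0,\dots,K_j-1\}^d .$$
For each of them, take a copy of the digit graph and label it so that a path encodes
$$y=y^0+\xi,\qquad z=f(y^0)+\nabla f(y^0)^\top\xi+Q_2+Q_3+\epsilon .$$
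Here $Q_2$ and $Q_3$ are formed from the expansion at $y^0$, and the constants are placed on the first layer. The required DD is the union of these copies.

We have $y=\delta o_0+\sum_ju_j(R_jo_j+\bar r_j)$, and the entries of $R_jo_j+\bar r_j$ lie in $[0,K_jR_j-1]$. Hence $y\in Y$. Since $(2/R)^m\le\epsilon$, Propositions 3.2 and 3.3 give
$$0\le z-f(y)\le2\epsilon+2\Lambda\Phi\le\eta .$$
This proves the first property.

On consistent paths, the expression for $y$ is a mixed-radix expansion. It ranges over all of $u_m\mathbb Z^d\cap[0,1)^d$, and $u_m\le R^{-m}\le\epsilon$. On these paths $\Phi=0$, so $z-f(y)\le2\epsilon$. The second property follows because $f$ is Lipschitz on $Y$.

The number of layers is bounded by (3.1). Finally, $\prod_jK_j\le(10Ke^2)^m$, so the breadth is at most
$$(2S+1)^dR_1^d\cdot\delta^{-d}\prod_jK_j^d\le2^{O(m)}R^{5d}\le2^{O(m)}\epsilon^{-5d/m}.\qquad∎$$

**Remark 3.1.** The construction is explicit. It needs the constants $\mu,\Lambda,M$, a Lipschitz bound, and the derivatives of $f$ up to order $m+1$ at the base points. It uses no decomposition of $f$ into simpler terms.

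## 4 Outer Approximation

In this section we pass from strongly convex functions to the possibly nonconvex set $\mathcal G$.

Let $\bar x$ be curved in a face $F$, put $J=J(F)$, and let $i$ be a pivot at $\bar x$. Then $i\in J$. After reflecting $x_i$ if necessary, we may assume $\partial_ig(\bar x)<0$. By the implicit function theorem, near $\bar x$ the constraint reads $x_i\ge\tilde f(x_{C\setminus\{i\}})$ for an analytic function $\tilde f$.

Let $f$ be the restriction of $\tilde f$ to the variables $y=x_{J\setminus\{i\}}$, with the others fixed as in $F$. Differentiating $g=b$ twice gives, at $\bar y=\bar x_{J\setminus\{i\}}$,
$$v^\top\nabla^2f(\bar y)\,v=\frac{\hat v^\top\nabla^2g(\bar x)\,\hat v}{|\partial_ig(\bar x)|},\qquad\hat v=\big(v,\nabla f(\bar y)^\top v\big).$$
So $\nabla^2f(\bar y)$ is positive definite.

Let $Y$ be the intersection of a small cube around $\bar y$ with the domain of $y$. We call the graph $\Gamma\subseteq F$ of $f$ over $Y$ a *patch*, and we call $\Gamma^+=\Gamma+[0,\eta]\mathbf e_i$ its *strip*. For small $Y$ and $\eta$, Theorem 3.1 applies and $\Gamma^+\subseteq\mathcal G$. The patch contains all points of $F$ near $\bar x$ that satisfy $g=b$.

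The next result is an instance of the generic optimality conditions of Spingarn and Rockafellar [19]. We include a proof for completeness.

**Proposition 4.1.** *Almost every unit vector $c$ has a unique maximizer $\bar x$ over $\mathcal G$, and this maximizer has the following property. Suppose that $g(\bar x)=b$. Let $F$ be the face with $\bar x\in\operatorname{relint}F$, and put $J=J(F)$. Then $\bar x$ is curved in $F$, and for some $\lambda>0$,*
$$c_J=\lambda\nabla_Jg(\bar x),\qquad\varsigma_l\big(c_l-\lambda\,\partial_lg(\bar x)\big)<0\quad(l\in C\setminus J), \tag{4.1}$$
*where $\varsigma_l=1$ if $\bar x_l$ is at its lower bound and $\varsigma_l=-1$ otherwise.*

*Proof.* For a face $F$ with $J\ne\emptyset$, the set $\Sigma_F=\{x\in\operatorname{relint}F\mid g(x)=b\}$ is a manifold of dimension $|J|-1$. We exclude a vector $c$ in any of the following cases:

- $c$ has a zero entry, or $h_{\mathcal G}$ is not differentiable at $c$;
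- for some $F$, the vector $c_J$ is a critical value of the map $(x,\lambda)\mapsto\lambda\nabla_Jg(x)$ on $\Sigma_F\times\mathbb R$;
- for some $F$ and $l\in C\setminus J$, the vector $c_{J\cup\{l\}}$ is a value of the map $(x,\lambda)\mapsto\lambda\nabla_{J\cup\{l\}}g(x)$ on $\Sigma_F\times\mathbb R$.

These sets are null by the convexity of $h_{\mathcal G}$, by Sard's theorem, and by dimension, respectively. They are cones, so they are also null on the sphere.

For any other $c$, the maximizer is unique. If $g(\bar x)=b$, the first-order optimality conditions give (4.1) with $\lambda\ge0$ and weak inequalities. The first and third exclusions make all of these strict.

The second-order necessary condition says that $\nabla^2g(\bar x)$ is positive semidefinite on the tangent space of $\Sigma_F$. Suppose that this quadratic form vanished at a nonzero tangent vector $v$. Then $\nabla^2_{JJ}g(\bar x)v$ would be a multiple of $\nabla_Jg(\bar x)$. The map in the second exclusion would then have a singular derivative at $(\bar x,\lambda)$, which is a contradiction. ∎

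We call the unit vectors that are not excluded in this proof *generic*. The following covering does not depend on $\epsilon$.

**Proposition 4.2.** *Let $U$ be a compact set of generic vectors, or let $U$ be the whole unit sphere if $\mathcal G$ is nondegenerate. There are a finite set $\mathcal V$, finitely many patches $\Gamma_\alpha$, and polytopes $\mathcal Z_\alpha$ such that:*

1. *$\mathcal G\subseteq\operatorname{conv}\big(\mathcal V\cup\bigcup_\alpha(\Gamma_\alpha+\mathcal Z_\alpha)\big)$;*
2. *$c^\top x\le h_{\mathcal G}(c)$ for all $c\in U$ and all $x\in\mathcal V\cup\bigcup_\alpha(\Gamma_\alpha^++\mathcal Z_\alpha)$.*

*Proof.* Suppose first that $\mathcal G$ is nondegenerate. Let $\mathcal V$ consist of the feasible zero-dimensional faces. Any other extreme point of $\operatorname{conv}\mathcal G$ satisfies $g=b$, since otherwise it would be the midpoint of a feasible segment. For each face of positive dimension, the extreme points in its relative interior have a compact closure, and this closure consists of curved points. Finitely many patches cover it. Both properties hold with $\mathcal Z_\alpha=\{0\}$.

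Now let $U$ be a compact set of generic vectors. By compactness of $\mathcal G$, it suffices to cover a neighborhood in $\mathcal G$ of each $\bar x\in\mathcal G$ while respecting the second property. Let $U_0$ be the compact set of those $c\in U$ for which $\bar x$ is optimal.

If $U_0=\emptyset$, a small cube around $\bar x$ satisfies $c^\top x\le h_{\mathcal G}(c)$ for all $c\in U$. If $g(\bar x)<b$, a small box neighborhood of $\bar x$ in $\mathcal D$ lies in $\mathcal G$. In either case, we add the vertices of the box to $\mathcal V$.

In the remaining case, Proposition 4.1 applies at $\bar x$. Take $J$, $i$, $\tilde f$ and $f$ as above. For $\theta>0$, define
$$v_i=\mathbf e_i,\qquad v_l=\varsigma_l\mathbf e_l+\big(\varsigma_l\,\partial_l\tilde f(\bar x)-\theta\big)\mathbf e_i\quad(l\in C\setminus J).$$
For $c\in U_0$, we have
$$c^\top v_i=\lambda\,\partial_ig(\bar x)<0,\qquad c^\top v_l=\varsigma_l\big(c_l-\lambda\,\partial_lg(\bar x)\big)-\theta c_i .$$
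By (4.1) and compactness, we can fix $\theta$ so that all these products are negative on $U_0$. For $\zeta>0$, let $\mathcal Z$ be the sum of the segments $[0,\zeta]v_l$ over $l\in\{i\}\cup(C\setminus J)$.

Let $U_1$ be the set of $c\in U$ for which at least one of the products is nonnegative. It is compact and disjoint from $U_0$. Hence some ball around $\bar x$ satisfies $c^\top x\le h_{\mathcal G}(c)$ for all $c\in U_1$. Choose the strip and $\zeta$ so small that $\Gamma^++\mathcal Z$ lies in this ball. For $c\in U\setminus U_1$, the inequality holds on $\Gamma^++\mathcal Z$ because $\Gamma^+\subseteq\mathcal G$ and $c$ is nonpositive on $\mathcal Z$.

Finally, let $x\in\mathcal G$ be close to $\bar x$, and let $x'\in\Gamma$ have the same coordinates $y$. Put $t_l=|x_l-\bar x_l|$ for $l\in C\setminus J$. Then $x=x'+\sum_{l\in C\setminus J}t_lv_l+t_iv_i$, where
$$t_i=x_i-f(y)-\sum_{l\in C\setminus J}t_l\big(\varsigma_l\,\partial_l\tilde f(\bar x)-\theta\big)\ge x_i-\tilde f(x_{C\setminus\{i\}})\ge0 .$$
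The first inequality follows from the mean value theorem. All coefficients tend to zero as $x\to\bar x$, so $\Gamma+\mathcal Z$ contains a neighborhood of $\bar x$ in $\mathcal G$. ∎

**Theorem 4.1.** *Let $\gamma>0$, or let $\gamma=0$ and $\mathcal G$ be nondegenerate. For every $m\ge1$ and $\epsilon\in(0,1]$, there is an $(\epsilon,\gamma)$-relaxation of $\mathcal G$ with at most $14^mn$ layers and at most $2^{O(m)}\epsilon^{-5n/m}$ arcs in each layer.*

*Proof.* If $\gamma>0$, choose a compact set $U$ of generic vectors with measure at least $1-\gamma$. Otherwise, let $U$ be the sphere. Apply Proposition 4.2, and put $\mathcal E=[-\epsilon/\sqrt n,\epsilon/\sqrt n]^n$.

For each patch, take the DD of Theorem 3.1 with accuracy $\epsilon/\sqrt n$. Place the fixed coordinates on its first layer, and append a layer labeled by the vertices of $\mathcal Z_\alpha+\mathcal E$. If $\mathcal V\neq\emptyset$, take also a one-layer DD labeled by the vertices of $\operatorname{conv}\mathcal V+\mathcal E$. Form the union of these DDs and convert it to a split DD $\mathtt D$.

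The convex hull of $\mathrm{Sol}(\mathtt D)$ contains $\mathcal V$ and every $\Gamma_\alpha+\mathcal Z_\alpha$, so it contains $\mathcal G$. Every solution lies in $\operatorname{conv}\mathcal V+\mathcal E$ or in some $\Gamma^+_\alpha+\mathcal Z_\alpha+\mathcal E$. Hence $h_{\mathtt D}\le h_{\mathcal G}+\epsilon$ on $U$. The bounds on layers and arcs follow from Theorem 3.1 and Section 3.1. ∎

## 5 Lower Bounds

In this section we show that the construction is optimal, and that nondegeneracy cannot be omitted when $\gamma=0$.

### 5.1 Layers and Width

The following is Gusfield's halving argument [14]; see also [13].

**Proposition 5.1.** *If $\mathtt D$ has $k$ layers and width $\omega$, then the restriction of $h_{\mathtt D}$ to any line has at most $2(2\omega)^{\lceil\log k\rceil}$ affine pieces.*

*Proof.* Consider the longest-path value between two connected nodes, as a function on the line. For nodes in consecutive layers, it has at most two pieces. For other nodes, it is the maximum, over at most $\omega$ nodes of a middle layer, of a sum of two such functions. A sum or maximum of convex piecewise affine functions has at most as many pieces as its operands have in total. Each halving therefore costs a factor of at most $2\omega$. ∎

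**Theorem 5.1.** *If $\operatorname{conv}\mathcal G$ is not a polytope, there is $\gamma_0>0$ such that every $(\epsilon,\gamma_0)$-relaxation with $k$ layers and width $\omega$ satisfies*
$$(2\omega)^{\lceil\log k\rceil}=\Omega(\epsilon^{-1/2}).$$

*Proof.* By Assumption 2.1, each one-dimensional face contains only finitely many points with $g=b$. So only finitely many extreme points lie on faces of dimension at most one. If all generic vectors were maximized at such points, $h_{\mathcal G}$ would agree on a dense set with the support function of a finite set. The hull would then be a polytope. Hence some generic $c^0$ has its maximizer $\bar x$ in the relative interior of a face $F$ with $|J|\ge2$, and necessarily $g(\bar x)=b$.

Take a pivot $i$ and a patch at $\bar x$. For $c$ near $c^0$, every maximizer $x$ is near $\bar x$. It satisfies $g(x)=b$, because $c_i\ne0$ and $x_i$ is not at a bound. Its multiplier $c_i/\partial_ig(x)$ is near that of $\bar x$, so the strict inequalities in (4.1) persist and force $x\in F$. Thus $x$ lies on the patch and satisfies $\nabla f(y)=c_{J\setminus\{i\}}/|c_i|$.

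It follows that $x=\nabla h_{\mathcal G}(c)$ depends smoothly on $c$. Fix $l\in J\setminus\{i\}$. On a small cube $\mathcal C$ around $c^0$,
$$\frac{\partial^2h_{\mathcal G}}{\partial c_l^2}=\frac{[\nabla^2f(y)^{-1}]_{ll}}{|c_i|}\ge\kappa>0 .$$
We may assume that $\mathcal C$ lies in the ball of radius 2 about the origin. Choose $\gamma_0$ so that a fraction $\gamma_0$ of this ball has at most half the volume of $\mathcal C$.

By homogeneity, $h_{\mathtt D}-h_{\mathcal G}\le2\epsilon$ on at least half of $\mathcal C$. By Fubini's theorem, the same holds on at least half of some segment that crosses $\mathcal C$ parallel to $\mathbf e_l$.

Consider an interval of this segment on which $h_{\mathtt D}$ is affine. There the difference $h_{\mathtt D}-h_{\mathcal G}$ is nonnegative and has second derivative at most $-\kappa$. It therefore exceeds $2\epsilon$ at all points farther than $2\sqrt{\epsilon/\kappa}$ from both endpoints. So $h_{\mathtt D}$ has $\Omega(\epsilon^{-1/2})$ pieces on the segment, and Proposition 5.1 gives the result. ∎

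*Proof of Theorem 2.1.* Put $L=\log(1/\epsilon)$. Theorem 5.1 gives
$$\lceil\log k\rceil\,\log(2\omega)\ge L/2-O(1).$$
For $\log k\le\sqrt L$, this implies $\log\omega=\Omega(L/\log k)$. The size of a DD is at least $\max\{k,\omega\}$, so its logarithm is $\Omega(\sqrt L)$.

For $14n\le k\le 2^{\sqrt L}$, apply Theorem 4.1 with $m=\lfloor\log_{14}(k/n)\rfloor=\Theta(\log k)$. Since $m\le\sqrt L$, we obtain $\log\omega=O(m+L/m)=O(L/\log k)$. For $n\le k<14n$, convert a single vector layer whose labels are the vertices of all grid cubes of side $\epsilon/\sqrt n$ that meet $\mathcal G$. Its width is $O(\epsilon^{-n})$. Finally, Theorem 4.1 with $m=\lceil\sqrt L\rceil$ gives size $2^{O(\sqrt L)}$. ∎

### 5.2 A Degenerate Constraint

Our construction needs averages of distinct boundary points to lie well inside the feasible region. This fails when every chord of a curve of extreme points is an edge of the hull. The next proof is a quantitative form of the argument that triangular faces obstruct Minkowski decompositions [18].

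**Proposition 5.2.** *The set*
$$\mathcal G=\Big\{x\in[0,1]^4\times[-1,4]\ \Big|\ \sum_{i=2}^4(x_i-x_1^i)^2-x_5\le0\Big\}$$
*satisfies Assumption 2.1, and $\mathrm{size}_0(\epsilon)=\Omega(\epsilon^{-1/24})$.*

*Proof.* When the constraint is active, $x_5\in[0,3]$, so the index 5 is a pivot.

Let $\mathtt D$ be an $(\epsilon,0)$-relaxation with $N$ arcs, and put $\varphi(t)=(t,t^2,t^3,t^4,0)$. Every solution of $\mathtt D$ equals $\mathbb EX+O(\epsilon)$ for some random point $X$ of $\mathcal G$. Such a point satisfies $X_5\ge0$ and $X=\varphi(X_1)+O(\sqrt{X_5})$.

For $t\in[0,1]$, choose a path $\mathtt P_t$ whose solution $p_t$ minimizes $x_2-2tx_1+t^2+\epsilon^{-1/2}x_5$. The minimum is at most zero, because $\varphi(t)\in\mathcal G$. Let $X$ represent $p_t$. From
$$X_2\ge X_1^2-\sqrt{X_5}\ge X_1^2-\tfrac12\epsilon^{-1/2}X_5-\tfrac12\epsilon^{1/2}$$
we obtain
$$\mathbb E(X_1-t)^2+\tfrac12\epsilon^{-1/2}\,\mathbb EX_5=O(\epsilon^{1/2}).$$
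Thus $p_t=\varphi(t)+O(\epsilon^{1/4})$, and its fifth coordinate is $O(\epsilon)$.

Suppose that $\mathtt P_s$ and $\mathtt P_t$ share a node. Let $a$ be the vector accumulated by $\mathtt P_s$ up to that node, minus the vector accumulated by $\mathtt P_t$. Exchanging the two prefixes shows that $p_t+a$ and $p_s-a$ are solutions. Let $X$ and $X'$ represent them. Then $\mathbb EX_5+\mathbb EX'_5=O(\epsilon)$, and so
$$\mathbb E\varphi(X_1)+\mathbb E\varphi(X'_1)=\varphi(s)+\varphi(t)+O(\epsilon^{1/4}).$$
The polynomial $(\tau-s)^2(\tau-t)^2$ is an affine function of $\varphi(\tau)$. It is nonnegative and vanishes at $s$ and $t$. Hence $\mathbb E[(X_1-s)^2(X_1-t)^2]=O(\epsilon^{1/4})$.

By the Cauchy–Schwarz inequality, $\mathbb E[(X_1-s)(X_1-t)]=O(\epsilon^{1/8})$. The affine function $x_2-(s+t)x_1+st$ is therefore $O(\epsilon^{1/8})$ at both $p_t+a$ and $p_t$. Subtracting gives
$$a_2=(s+t)\,a_1+O(\epsilon^{1/8}). \tag{5.1}$$

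Now restrict the parameters to $\{0,1/N,\dots,1\}$. There are $N+1$ parameters and only $N$ arcs. So for some $t$, every arc of $\mathtt P_t$ also belongs to some $\mathtt P_s$ with $s\ne t$. Fix this $t$. At a node shared with $\mathtt P_s$, consider the ratio $\chi_s=a_1/(s-t)$. It equals zero at the root and $1+O(N\epsilon^{1/4})$ at the terminal. It does not change along an arc shared by $\mathtt P_s$ and $\mathtt P_t$.

Suppose that $\mathtt P_s$ and $\mathtt P_{s'}$ pass through the same node of $\mathtt P_t$, with differences $a$ and $a'$. Applying (5.1) to the three pairs among $s,s',t$ gives
$$(t-s')\,a_1+(s-t)\,a'_1=O(\epsilon^{1/8}).$$
Dividing by $(s-t)(s'-t)$ yields $\chi_{s'}-\chi_s=O(N^2\epsilon^{1/8})$.

Follow $\mathtt P_t$ from the root to the terminal, using on each arc a parameter $s$ whose path shares it. The parameter changes at most $N$ times. Hence $1=O(N^3\epsilon^{1/8})$, which is the claimed bound. ∎

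For the same set, Theorem 4.1 gives subpolynomial size for every fixed $\gamma>0$. The distinction between $\gamma>0$ and $\gamma=0$ in Theorem 2.1 is therefore necessary.

## 6 Conclusion

For a fixed analytic constraint with a non-polyhedral hull, we determined the optimal DD size, and the optimal width up to $2^{\sqrt{\log(1/\epsilon)}}$ layers, to within constant factors in the exponent. The polynomial cost of existing DD relaxations comes from their fixed number of layers. With more layers, the curvature of the constraint enforces a consistency that the graph cannot store, and the optimal size falls to $2^{\Theta(\sqrt{\log(1/\epsilon)})}$.

Two questions remain open. The first is to characterize the degenerate constraints that admit subpolynomial relaxations in Hausdorff distance. The second is whether, for sparse constraints, the same dependence on $\epsilon$ can be combined with a polynomial dependence on $n$.
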